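# THE SAFETY FACTOR FOR PAIRS AND GROUP SUBPROBLEMS IN STOCHASTIC LINEAR PROGRAMS WITH INDEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

A pairs subproblem keeps two scenarios of a stochastic linear program, the mean and one random outcome. Its expected value is a lower bound on the recourse problem. We prove a converse in which the random outcome is moved away from the mean by a safety factor. The program has size $N$, and only its right-hand side is random, depending linearly on independent variables with relative subgaussian constant $\kappa$. With a factor of order $\kappa\sqrt{Q}$, where $Q=\ln(2N/\delta)$, the average of the pairs solutions is the mean of a policy that is feasible with probability at least $1-\delta$. Under complete recourse this gives two-sided bounds on the value of the stochastic solution, with a cost ratio in place of $1/\delta$. The results hold for any number of periods, with two branches in each. For normal noise, large $Q$, and groups of $l$ scenarios with $Q^2\le l\le\exp(Q^{1-\varepsilon})$, the factor falls to order $\sqrt{Q/\ln l}$. For normal noise both orders are best possible.

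*Key words:* Stochastic Programming, Value of the Stochastic Solution, Pairs Subproblem, Hypercontractivity.

## 1. Introduction

A planner who cannot solve a stochastic program will often solve a small model with exaggerated deviations instead. For a single normal inventory, this practice has a familiar justification: about $\sqrt{2\ln(1/\delta)}$ standard deviations of stock keep the chance of a shortage below $\delta$. A general recourse problem may impose exponentially many implicit constraints on the first decision, and a small model can adapt that decision to the few scenarios it sees. We show that, for independent subgaussian right-hand sides, a safety factor of the same kind nevertheless works in every linear program, and that two scenarios at a time are enough.

Birge [2] introduced the value of the stochastic solution (VSS) and refined the inequalities of Madansky [7] by means of pairs and group subproblems. The purpose was to judge the recourse problem from programs about twice the size of the deterministic one. Sandıkçı, Kong and Schaefer [14] developed the hierarchy for mixed-integer programs. Maggioni, Allevi and Bertocchi [8] and Maggioni and Pflug [9] treated several periods; see the survey [10]. These works order the bounds. Our question is how much of the recourse problem the small subproblems can miss.

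Sampling theory answers a related question for large subproblems. Sampled values are lower bounds in expectation [11], and the standard accuracy guarantees use a number of scenarios that grows with the number of decision variables [15]. The idea of amplifying sampled scenarios is due to Nemirovski and Shapiro [13] and was pursued by Choi et al. [5]. It improves the dependence on $\delta$, but the sample size in those results still grows with the dimension. Averages of subproblem solutions are studied in [3].

Write $\mathrm{SPEV}(t)$ for the expected value of the equally weighted pairs subproblem when deviations are multiplied by $t$. For independent subgaussian right-hand side noise and complete recourse, we prove
$$\mathrm{SPEV}(1)\le \mathrm{RP}\le \mathrm{SPEV}\big(C\kappa\sqrt{\ln(4N\lambda)}\big).$$
Here RP is the value of the recourse problem and $C$ is an absolute constant. The number $\lambda$, assumed finite, is the ratio of a fallback recourse cost to the excess of $\mathrm{SPEV}(1)$ over the deterministic value. A version with a small probability of infeasibility needs neither complete recourse nor $\lambda$. For normal noise we also determine, over the range of group sizes stated above, how the factor decreases along the hierarchy.

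The proofs evaluate the subproblem solutions at imaginary scenarios. The underlying inequality is Beckner's [1], of which we prove a subgaussian variant. Fawzi [6] earlier combined real hypercontractivity with truncation to study the nonnegative functions arising from a linear program.

Section 2 defines the subproblems, and Section 3 shows how to turn their solutions into policies. Sections 4 and 5 treat pairs and groups. Appendix A shows that the factors are of the right order and that the main assumptions are needed.

## 2. The recourse problem and its inflated subproblems

There are periods $0,1,\dots,T$. Decision variable $j\in\{1,\dots,n\}$ is chosen in period $s(j)$. Random variable $\xi_i$, $i\in\{1,\dots,m\}$, is revealed at the start of period $r(i)\ge1$. We write $\xi_{[s]}$ for the block revealed in period $s$, and put $N=\max(n,m,T)$.

A *policy* is an integrable vector $y(\xi)$ in which each $y_j$ depends only on $\xi_{[1]},\dots,\xi_{[s(j)]}$. The recourse problem is
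$$\mathrm{RP}(t)=\inf\{\mathbf E\,cy:\ y\text{ a policy},\ Ay=b+tH\xi,\ y\ge0\},\qquad \mathrm{RP}=\mathrm{RP}(1).\tag{1}$$
The data $A,H,b,c$ are fixed. Since $H$ is arbitrary, the right-hand sides may be correlated across rows and periods.

We assume throughout that the $\xi_i$ are independent, nonconstant and of mean zero, and that
$$\mathbf E\exp\big(\xi_i^2/(\kappa a_i)^2\big)\le2,\qquad\text{where } a_i=\min_v\mathbf E|\xi_i-v|.\tag{2}$$
Necessarily $\kappa\ge1$. Fair signs satisfy (2) with $\kappa=1.21$, and normal variables of any variance satisfy it with $\kappa=2.05$.

We also assume that the expected value problem, $\mathrm{EV}=\min\{cz:Az=b,\ z\ge0\}$, has a finite optimum. Let $\pi$ be an optimal dual vector and $\hat c=c-\pi A\ge0$. Then
$$Az=b+Hv\quad\text{implies}\quad cz=\mathrm{EV}+\pi Hv+\hat cz.\tag{3}$$
Let EEV be the value of (1), at $t=1$, when the period 0 variables are fixed at an EV solution. Then $\mathrm{VSS}=\mathrm{EEV}-\mathrm{RP}$.

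To form a subproblem, draw independent copies $\eta^1,\dots,\eta^l$ of $\xi$, denoted together by $\eta$, and put $\eta^0=0$. Independently, choose independent branches $\sigma_1,\dots,\sigma_T$ with
$$\mathbf P(\sigma_s=0)=\tfrac12,\qquad \mathbf P(\sigma_s=a)=\tfrac1{2l}\quad(1\le a\le l).$$
The noise along the chosen path is $u_i=\eta_i^{\sigma_{r(i)}}$. For fixed $\eta$, the *group subproblem with safety factor* $t\ge0$ is
$$\begin{aligned}\text{Min}\quad&\mathbf E_\sigma\,cz(\sigma),\\ \text{s.t.}\quad&Az(\sigma)=b+tHu,\quad z(\sigma)\ge0,\\&z_j(\sigma)\text{ depends only on }\sigma_1,\dots,\sigma_{s(j)}.\end{aligned}\tag{4}$$
Its expected optimal value is $\mathrm{SGEV}_l(t)$, with infeasibility counted as $+\infty$. We put
$$\mathrm{SPEV}(t)=\mathrm{SGEV}_1(t),\qquad \Gamma(t)=\mathrm{SPEV}(t)-\mathrm{EV}.$$

For $T=l=1$, program (4) has one copy of the first decision and two copies of the recourse decision, with right-hand sides $b$ and $b+tH\eta^1$. At $t=1$ it is the pairs subproblem of [2], except that the mean scenario has weight $\frac12$ rather than its probability of occurrence.

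A *feasible family* is a square-integrable function $z(\eta,\sigma)$ satisfying the constraints of (4) almost surely. Its mean is denoted by $\bar z$. If (4) is almost surely feasible, basic optimal solutions chosen by a fixed rule form such a family. We call a family *optimal* if it solves (4) almost surely. In that case $c\bar z=\mathrm{SGEV}_l(t)$.

**Lemma 2.1.** $\mathrm{EV}\le\mathrm{SGEV}_l(t)\le\mathrm{RP}(t)$. *The function $\Gamma$ is convex and nondecreasing, and $\Gamma(0)=0$.*

**Proof.** The first inequality follows from (3). For the second, take a feasible policy for (1). Substitute $\eta_{[s]}^{\sigma_s}$ for $\xi_{[s]}$ when $\sigma_s\ne0$, and average over $\xi_{[s]}$ when $\sigma_s=0$. This gives a feasible solution of (4) with the same expected cost. Finally, the value of a linear program is convex in its right-hand side, $\Gamma\ge0$, and an EV solution is feasible in (4) at $t=0$. ∎

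## 3. The relation between subproblem solutions and policies

We write $\|\cdot\|_p$ for the norm in $L^p$, $p'=p/(p-1)$, and $f^\pm=\max(\pm f,0)$. Throughout, $0<\delta\le\frac12$.

We call a vector $\bar z\ge0$ *$\delta$-implementable* if there are a policy $y$ and a random variable $X(\xi)\ge0$ with
$$Ay=b+H\xi,\qquad \mathbf Ey=\bar z,\qquad y\ge\tfrac12(1-X)\bar z,\qquad \|X\|_2\le\delta.\tag{5}$$
This policy makes the period 0 decisions of $\bar z$ and has expected cost $c\bar z$. It satisfies all constraints simultaneously with probability at least $1-\delta^2$. Its violations are also small: since $(X-1)^+\le X^2/4$, we have $\mathbf Ey^-\le\delta^2\bar z/8$.

In this section the sampled components $\eta_i^a$, $a\ge1$, are independent, and are either all fair signs or all standard normal. Their law need not be that of $\xi$.

Consider the variables of a single period. A *transfer operator with gain $\rho>0$ and accuracy $q$* is a linear map $\mathcal S$ from real square-integrable functions of $(\eta,\sigma)$ to those of $\xi$ such that:

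- (T1) $\|\mathcal Sf\|_2\le\|f\|_2$;
- (T2) $\mathcal Sf=\mathbf Ef$ if $f$ does not depend on $\sigma$;
- (T3) $\mathcal Su_i=\rho\,\xi_i$ for every $i$ in the period;
- (T4) $\|(\mathcal Sf)^-\|_2\le e^{-q}\|f\|_2$ if $f\ge0$.

Property (T2) removes the dependence of an earlier decision on the sample. Property (T3) preserves the equations, and (T4) nearly preserves the inequalities.

Any $L^2$ contraction fixing the constant $1$ preserves means. Indeed, its adjoint sends $1$ to a function of mean $1$ and norm at most $1$, which must be $1$.

We shall verify (T4) through the following estimate.

**Lemma 3.1.** *Let $f\ge0$, $p\ge2$ and $\Lambda>0$. If $\|W\|_p\le\beta\|f\|_{p'}$, then*
$$\|(|W|-\Lambda\,\mathbf Ef)^+\|_2\le\beta^{p/2}\Lambda^{1-p/2}\|f\|_2.$$

**Proof.** We may assume $\alpha=\mathbf Ef>0$. Pointwise, $((|W|-\Lambda\alpha)^+)^2\le|W|^p(\Lambda\alpha)^{2-p}$. Take expectations and use Hölder's inequality in the form $\|f\|_{p'}^p\le\alpha^{p-2}\|f\|_2^2$. ∎

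**Lemma 3.2.** *Let $K=2N/\delta$ and $l\le K$. Suppose every period has a transfer operator with gain $\rho$ and accuracy $q=20\ln K$. If $t\ge2/\rho$, then the mean of every feasible family is $\delta$-implementable.*

**Proof.** Taking a convex combination of a transfer operator and $\mathbf E$ lowers its gain and keeps its other properties. We may therefore assume $t\rho=2$.

Let $\mathbf S$ be the tensor product of the $T$ operators. It is an $L^2$ contraction that preserves means. For any real $f$, (T1) and (T4) give
$$\|(\mathcal Sf)^-\|_2\le e^{-q}\|f\|_2+\|f^-\|_2.$$
Applying this one period at a time, with the other variables held fixed, yields
$$\|(\mathbf Sf)^-\|_2\le Te^{-q}\|f\|_2\qquad(f\ge0).\tag{6}$$
By (T2), if $f$ does not depend on $\sigma_s$, then $\mathbf Sf$ does not depend on $\xi_{[s]}$.

*Truncation.* To use (6), we must bound the variables relative to their means. Let $B=K^{17}$ and
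$$M_s=\mathbf E[z\mid\eta,\sigma_1,\dots,\sigma_s],\qquad 0\le s\le T.$$
Let $\nu$ be the first $s$ at which $M_{s,j}>B\bar z_j$ for some $j$, with $\nu=T$ if there is none. The maximal inequality for nonnegative martingales gives $\mathbf P(\nu<T)\le N/B$.

Put $z'=M_\nu$. Then $z'\ge0$ and $\mathbf Ez'=\bar z$. Since $M_{s,j}=z_j$ for $s\ge s(j)$, the variable $z_j'$ does not depend on the branches after period $s(j)$. Hence $Z=\mathbf Sz'$ is a policy with mean $\bar z$.

Every branch has probability at least $1/(2l)$. Thus $z'\le2lM_{\nu-1}\le2lB\bar z$ on $\{\nu\ge1\}$. The function $z'1_{\{\nu=0\}}$ does not depend on $\sigma$, so $\mathbf S$ sends it to a nonnegative constant. By (6),
$$\|Z_j^-\|_2\le2lBTe^{-q}\,\bar z_j.\tag{7}$$

Truncation changes the equations to $Az'=b+tH(u-d)$, where
$$d_i=(u_i-\mathbf E[u_i\mid\eta])\,1_{\{\nu<r(i)\}}.$$
Each $d_i$ has mean zero and does not depend on the branches after period $r(i)$. Put $e_i=\mathbf Sd_i$. Then $e_i$ has mean zero, is known in period $r(i)$, and
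$$AZ=b+tH(\rho\xi-e),\qquad \|e_i\|_2\le2\|u_i\|_4(N/B)^{1/4}\le3K^{-4}.\tag{8}$$

*Correction.* Let $\psi_i=\operatorname{sgn}u_i-\mathbf E[\operatorname{sgn}u_i\mid\eta]$, with $\operatorname{sgn}0=0$. Then $|\psi_i|\le2$, and the average of $\psi_i$ over $\sigma_{r(i)}$ is zero. By symmetry $\mathbf E\psi_iu_h=0$ for $h\ne i$, while
$$\mathbf E\psi_iu_i=\Big(\frac12-\frac1{4l}\Big)\mathbf E|\eta_i^1|\ge\frac14\sqrt{2/\pi}.$$
Define $v^i=\mathbf E[z\psi_i]/\mathbf E[\psi_iu_i]$. With $H_i$ denoting column $i$ of $H$, we have
$$Av^i=tH_i,\qquad |v^i|\le11\bar z,\qquad v^i_j=0\ \text{ if } s(j)<r(i).$$
Consequently
$$y=\tfrac12\Big(\bar z+Z+\sum_ie_iv^i\Big)$$
is a policy with mean $\bar z$. Since $A\bar z=b$, (8) gives $Ay=b+H\xi$.

Coordinates with $\bar z_j=0$ vanish throughout. Therefore $y\ge\frac12(1-X)\bar z$ for
$$X=\sum_{j:\bar z_j>0}Z_j^-/\bar z_j+11\sum_i|e_i|.$$
Finally, (7), (8) and $K\ge4$ give $\|X\|_2\le2N^2K^{-2}+33NK^{-4}\le\delta$. ∎

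## 4. Bounds from the pairs subproblems

By rescaling the columns of $H$, we assume in this section that $a_i=1$. A function on $\{-1,1\}^m$ is identified with its multilinear polynomial, so it can be evaluated at complex points. We write $\iota=\sqrt{-1}$.

We use two standard facts, for $p\ge2$.

- If $\epsilon$ is a fair sign and $\beta$ is real, then $\|1+\beta\epsilon\|_{p'}^2\ge1+(p'-1)\beta^2$ (Bonami [4]).
- The $L^{p'}\to L^p$ norm of a tensor product of operators is at most the product of their norms. This follows from Minkowski's integral inequality (see [1]).

**Lemma 4.1.** *Let $p\ge2$ and $\tau=1/(4\kappa\sqrt p)$. If $\epsilon$ is a vector of independent fair signs and $g$ is multilinear, then*
$$\|g(\iota\tau\xi)\|_p\le\|g(\epsilon)\|_{p'}.$$

**Proof.** By the tensor product property it suffices to treat one variable, with $g(x)=a+wx$ for complex $a,w$. Assumption (2) gives
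$$\|\xi\|_p\le\kappa\sqrt p,\qquad \mathbf Ee^{x\xi^2/\kappa^2}\le2^x\ \ (0\le x\le1),\qquad \mathbf Ee^{x\xi/\kappa}\le e^{x^2}\ \ (x\in\mathbb R).$$
The first follows by maximizing $|v|^pe^{-v^2}$, and the second by Jensen's inequality. For the third, use $e^v\le v+e^{v^2}$ when $|x|\le1$, and $xv\le x^2/4+v^2$ otherwise.

Multiplying $g$ by a constant of modulus one, we may take $a\ge0$. If $|w|\ge2a$, then
$$\|a+\iota\tau w\xi\|_p\le\tfrac34|w|\le\mathbf E|a+w\epsilon|,$$
which suffices.

Otherwise, scale so that $a=1$, and write $w=\beta+\iota\gamma$ with $|w|\le2$. The reverse Minkowski inequality in $L^{p'/2}$ and Bonami's inequality give
$$\|1+w\epsilon\|_{p'}^2\ge\|1+\beta\epsilon\|_{p'}^2+\gamma^2\ge1+\beta^2/p+\gamma^2.$$
Since $\ln(1+x)\ge x/3$ on $[0,4]$,
$$\|1+w\epsilon\|_{p'}^p\ge\exp\big((\beta^2+p\gamma^2)/6\big).\tag{9}$$
On the other side, $|1+\iota\tau w\xi|^2=1-2\tau\gamma\xi+\tau^2|w|^2\xi^2$. By $1+x\le e^x$ and the Cauchy–Schwarz inequality,
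$$\mathbf E|1+\iota\tau w\xi|^p\le\big(\mathbf Ee^{-2p\tau\gamma\xi}\big)^{1/2}\big(\mathbf Ee^{p\tau^2|w|^2\xi^2}\big)^{1/2}\le\exp\big(p\gamma^2/8+|w|^2/32\big).$$
This is at most the right side of (9). ∎

**Lemma 4.2.** *If $l=1$ and the sampled components are fair signs, then for every $q\ge1$ there is a transfer operator with accuracy $q$ and gain $1/(8e\kappa\sqrt{2q})$.*

**Proof.** Take $p=2q$ and $\tau$ as in Lemma 4.1. For a function $f(\eta,\sigma)$, put $g=f(\cdot,1)-f(\cdot,0)$ and
$$\mathcal Sf(\xi)=\mathbf Ef+W,\qquad W=\frac1{2e}\operatorname{Im}g(\iota\tau\xi).$$
Property (T2) is immediate. Since $u_i=\sigma\eta_i$, (T3) holds with $\rho=\tau/(2e)$.

Independence gives $\mathbf Eg(\iota\tau\xi)=g(0)$, which is real, so $\mathbf EW=0$. By Lemma 4.1, $\|W\|_2\le\|g\|_2/(2e)$. As $\operatorname{Var}f\ge\|g\|_2^2/4$, (T1) follows.

Finally, $\|g\|_{p'}\le2\|f\|_{p'}$, so $\|W\|_p\le e^{-1}\|f\|_{p'}$. Lemma 3.1 with $\Lambda=1$ gives (T4). ∎

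These lemmas give our first main result.

**Theorem 4.3.** *Under the assumptions of Section 2, let*
$$t\ge276\,\kappa\sqrt{\ln(2N/\delta)}.$$
*Then the mean of every feasible family for the pairs subproblem is $\delta$-implementable.*

*In particular, if $\mathrm{SPEV}(t)$ is finite, the average period 0 decision of an optimal family begins a policy of expected cost $\mathrm{SPEV}(t)$. This policy is feasible for the uninflated problem with probability at least $1-\delta^2$.*

**Proof.** Let $\epsilon_i$ be the sign of $\eta_i$ minus a median, with ties broken independently so that $\epsilon_i$ is fair. Then $\mathbf E\eta_i\epsilon_i=a_i=1$, and hence $\mathbf E[\eta_i\mid\epsilon]=\epsilon_i$. Thus $\mathbf E[z\mid\epsilon,\sigma]$ is a feasible family for sampled signs, with the same mean as $z$. Apply Lemmas 4.2 and 3.2, noting that $16e\sqrt{40}<276$. ∎

To bound RP itself, we must act feasibly on the exceptional event too. We say that *recourse is complete* if, for every $i$, there are vectors $w^{i,+},w^{i,-}\ge0$, supported on periods $r(i)$ and later, with $Aw^{i,\pm}=\pm H_i$. In a two-stage program this follows from the usual complete recourse assumption. The size of the resulting fallback cost is
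$$L=\Big\|\sum_i|\xi_i|\,\hat c\,w^{i,\operatorname{sgn}\xi_i}\Big\|_2.$$
Adding these vectors to an EV solution shows that $\mathrm{RP}\le\mathrm{EEV}\le\mathrm{EV}+L$. It also shows that every subproblem is feasible.

**Lemma 4.4.** *Suppose recourse is complete and $\bar z$ is $\delta_0$-implementable, where $\delta_0=\delta^2/(4T)$. Then some almost surely feasible policy makes the period 0 decisions of $\bar z$ and has expected cost at most*
$$\mathrm{EV}+(1+\delta)\hat c\bar z+\delta L.$$

**Proof.** Take $y$ and $X$ from (5). Let $Y_s$ and $X_s$ be their conditional expectations given the first $s$ blocks of $\xi$. Then
$$AY_s=b+\sum_{r(i)\le s}H_i\xi_i,\qquad Y_s\ge\tfrac12(1-X_s)\bar z.$$
Put $\theta=\delta/(4T)$. Let $\mu$ be the first $s$ with $X_s>\theta$, or $\infty$ if there is none. Then $\mu\ge1$, and the maximal inequality gives $\mathbf P(\mu\le T)\le\delta_0^2/\theta^2=\delta^2$.

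Set $\mu'=T$ if $\mu=\infty$. Otherwise set $\mu'=\mu$ if $X_\mu\le1$, and $\mu'=\mu-1$ if $X_\mu>1$. Then
$$y^*=Y_{\mu'}+\sum_{r(i)>\mu'}|\xi_i|\,w^{i,\operatorname{sgn}\xi_i}$$
is nonnegative and satisfies the equations. It is a policy, because the event $\{\mu'<s\}$ is known in period $s$, and $Y_{s,j}=y_j$ for $s\ge s(j)$. By the Cauchy–Schwarz inequality, the sum has expected reduced cost at most $\delta L$.

Let $G=\hat c\bar z$ and $R_s=\hat cY_s$. This martingale has mean $G$, satisfies $R_s\ge-GX_s/2$, and is nonnegative when $X_s\le1$. Optional stopping gives
$$\mathbf E[R_{s-1};\,\mu\ge s]=G-\mathbf E[R_\mu;\,\mu<s]\le G(1+\delta_0/2)\le2G.$$
On $\{\mu\ge s\}$, the conditional probability of $X_s>1$ given the first $s-1$ blocks is at most $\theta$. Therefore
$$\mathbf ER_{\mu'}=G+\sum_{s=1}^T\mathbf E[R_{s-1}-R_s;\,\mu=s,\ X_s>1]\le G(1+2T\theta+\delta_0/2)\le(1+\delta)G.$$
Now apply (3). ∎

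**Theorem 4.5.** *Under the assumptions of Section 2, suppose recourse is complete.*

*(a) If $t\ge480\,\kappa\sqrt{\ln(2N/\delta)}$, then*
$$\mathrm{RP}\le\mathrm{SPEV}(t)+\delta\,(\Gamma(t)+L).$$
*A feasible policy meeting this bound starts with the average period 0 decision of any optimal family of pairs solutions.*

*(b) If $\Gamma(1)>0$, put $\lambda=L/\Gamma(1)$ and $t^*=960\,\kappa\sqrt{\ln(4N\lambda)}$. Then*
$$\mathrm{SPEV}(1)\le\mathrm{RP}\le\mathrm{SPEV}(t^*)\le\mathrm{RP}(t^*),$$
*and hence*
$$\mathrm{EEV}-\mathrm{SPEV}(t^*)\le\mathrm{VSS}\le\mathrm{EEV}-\mathrm{SPEV}(1).$$

**Proof.** We have $\ln(2N/\delta_0)\le3\ln(2N/\delta)$, and an optimal family has $\hat c\bar z=\Gamma(t)$. Part (a) follows from Theorem 4.3 and Lemma 4.4.

For (b), note that $\Gamma(1)\le\mathrm{RP}-\mathrm{EV}\le L$, so $\lambda\ge1$. Apply (a) with $\delta=1/(2\lambda)$ and $t=t^*/2\ge1$. By Lemma 2.1,
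$$\mathrm{RP}-\mathrm{EV}\le\tfrac32\Gamma(t)+\tfrac12\Gamma(1)\le2\Gamma(t)\le\Gamma(2t).$$
The remaining inequalities are in Lemma 2.1. ∎

If $\Gamma$ is linear on $[0,t^*]$, the ordinary pairs bound thus accounts for at least the fraction $1/t^*$ of $\mathrm{RP}-\mathrm{EV}$. This is the case when $b=0$. It is also the case when $\xi$ has finite support and $H$ is scaled down sufficiently, since $\Gamma$ is then piecewise linear.

## 5. Bounds from the group subproblems

Theorem 4.3 holds for every $l$. To see this, write $\sigma_s=\sigma_s'a_s$, with $\sigma_s'$ uniform on $\{0,1\}$ and $a_s$ independently uniform on $\{1,\dots,l\}$. Conditioning a feasible family on the $\sigma_s'$ and the $\eta_{[s]}^{a_s}$ gives a feasible family for pairs.

Example A.1 shows that groups can improve the factor by at most order $\sqrt{\ln(l+1)}$. We now obtain this improvement for normal noise. In this section all components of $\xi$ and $\eta^1,\dots,\eta^l$ are standard normal.

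Let $U_\omega$ be the operator that multiplies Hermite polynomials of degree $d$ by $\omega^d$. For $0\le\omega\le1$ and a standard normal vector $\zeta$,
$$U_\omega f(x)=\mathbf Ef\big(\omega x+\sqrt{1-\omega^2}\,\zeta\big).$$
We use the following inequalities, valid in every dimension:
$$\|U_\omega f\|_2\le\|f\|_{1+\omega^2}\quad(0\le\omega\le1)\qquad\text{(Nelson [12])},\tag{10}$$
$$\|U_{\iota/\sqrt{p-1}}\,f\|_p\le\|f\|_{p'}\quad(p\ge2)\qquad\text{(Beckner [1])}.\tag{11}$$

Let $p\ge4$, $k\ge1$ and $0<q\le kp$. An operator $S$ on real functions of one standard normal vector has *type $(p,k,q)$ and gain $\rho$* if it is an $L^2$ contraction, $S1=1$, $Sx_i=\rho x_i$ for all $i$, and
$$\|Sf\|_p\le e^k\|f\|_{p'}\ \text{ for all } f,\qquad \|(Sf)^-\|_2\le e^{-q}\|f\|_2\ \text{ for } f\ge0.$$
By (11) and Lemma 3.1, the operator
$$S_0f=\mathbf Ef+e^{-2}\operatorname{Im}U_{\iota/\sqrt{p-1}}\,f\tag{12}$$
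has type $(p,1,p)$ and gain at least $e^{-2}/\sqrt p$. The next lemma multiplies the accuracy by a large number while losing only a constant in the gain.

**Lemma 5.1.** *Suppose $S$ has type $(p,k,q)$ and gain $\rho$. Let $J\ge2$ be an integer with $16Jk\le q$. Then there is an operator of type $(p,Jk,Jq/4)$ and gain $\rho/4$.*

**Proof.** For independent standard normal vectors $x^1,\dots,x^J$, define
$$Vf(x^1,\dots,x^J)=U_{1/\sqrt2}f\big((x^1+\dots+x^J)/\sqrt J\big).$$
Both $V$ and its adjoint $V^*$ are conditional expectations, so they are contractions in every $L^p$. Put
$$D=V^*S^{\otimes J}V,\qquad S'=\tfrac12(\mathbf E+D).$$
Then $S'$ is an $L^2$ contraction, fixes $1$, has gain $\rho/4$, and has $L^{p'}\to L^p$ norm at most $e^{Jk}$. It remains to bound its negative part.

Let $\Lambda=e^{6k}$. Since $p\ge4$, Lemma 3.1 gives, for $h\ge0$,
$$\|(Sh-\Lambda\mathbf Eh)^+\|_2\le e^{-kp}\|h\|_2\le e^{-q}\|h\|_2.$$
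Thus clipping $Sh$ to the interval $[0,\Lambda\mathbf Eh]$ changes it by at most $2e^{-q}\|h\|_2$ in $L^2$.

Fix $f,g\ge0$, and put $F=Vf$ and $G=Vg$. Let $S_s$ and $\mathbf E_s$ act on $x^s$ alone. Let $N_s(\cdot)$ denote the $L^2$ norm in $x^s$, regarded as a function of the other vectors.

Starting from $F_0=F$, obtain $F_s$ by clipping $S_sF_{s-1}$ to $[0,\Lambda\mathbf E_sF_{s-1}]$. Put $\Delta_s=S_sF_{s-1}-F_s$. Then
$$S^{\otimes J}F=F_J+\sum_{s=1}^JS_J\cdots S_{s+1}\Delta_s,\qquad 0\le F_s\le\Lambda^s\,\mathbf E_1\cdots\mathbf E_sF.\tag{13}$$
The clipping estimate and Minkowski's inequality give
$$N_s(\Delta_s)\le2e^{-q}\Lambda^{s-1}\,\mathbf E_1\cdots\mathbf E_{s-1}N_s(F).\tag{14}$$

Fix $x^1,\dots,x^{s-1}$, and let $\|\cdot\|_{p',>s}$ denote the norm in $x^{s+1},\dots,x^J$. Then
$$\begin{aligned}\big|\mathbf E_s\cdots\mathbf E_J[G\,S_J\cdots S_{s+1}\Delta_s]\big|&\le e^{(J-s)k}\,\mathbf E_s\big[\|\Delta_s\|_{p',>s}\|G\|_{p',>s}\big]\\&\le e^{(J-s)k}\,\|N_s(\Delta_s)\|_{p',>s}\,\|N_s(G)\|_{p',>s}.\end{aligned}$$
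The first step uses the tensor product property. The second uses the Cauchy–Schwarz inequality and then Minkowski's integral inequality, since $p'\le2$. Inserting (14), averaging over the fixed vectors and using Jensen's inequality, we obtain
$$\big|\mathbf E[G\,S_J\cdots S_{s+1}\Delta_s]\big|\le2e^{6Jk-q}\,\|N_s(F)\|_{p'}\,\|N_s(G)\|_{p'}.\tag{15}$$

Next fix all vectors except $x^s$. Then $F=\mathbf E[f(v+Z)\mid x^s]$, where $v$ is fixed and $Z=x^s/\sqrt{2J}+\zeta/\sqrt2$. Corresponding components of $Z$ and $x^s$ have squared correlation $1/(J+1)$. By (10), $N_s(F)$ is at most the conditional $L^{1+1/J}$ norm of $f(v+Z)$.

Unconditionally, $v+Z$ is standard normal. Also $p\ge q/k\ge J+1$, so $p'\le1+1/J$. Hence
$$\|N_s(F)\|_{p'}\le\|f\|_{1+1/J},$$
and likewise for $G$.

Since $F_JG\ge0$ and $2Je^{6Jk-q}\le e^{-q/2}$, (13) and (15) yield
$$\mathbf E[g\,Df]\ge-e^{-q/2}\|f\|_{1+1/J}\|g\|_{1+1/J}.$$
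This holds for every bounded $g\ge0$. By duality,
$$\|(Df)^-\|_{J+1}\le e^{-q/2}\|f\|_{1+1/J}.$$
Apply Lemma 3.1 to $W=(Df)^-$, with exponent $J+1$ and threshold $\mathbf Ef$. It gives $\|(S'f)^-\|_2\le e^{-Jq/4}\|f\|_2$. ∎

**Lemma 5.2.** *If $S$ has type $(p,k,q)$ and gain $\rho$, and $l\ge4pe^{6k}$, then there is a transfer operator for groups of size $l$ with gain $\rho/2$ and accuracy $q$.*

**Proof.** Given $f(\eta,\sigma)$, write $f^a=f(\cdot,a)$ and $\alpha=\mathbf Ef^0$. Define
$$g(x)=\frac1l\sum_{a=1}^l\mathbf E[f^a\mid\eta^a=x],\qquad h(x)=\frac1l\sum_{a=1}^l\mathbf E[f^0\mid\eta^a=x],$$
$$\mathcal Sf=\alpha+\tfrac12S(g-h).$$
If $f$ does not depend on $\sigma$, then $g=h$, which gives (T2). For $f=u_i$ we have $g=x_i$ and $h=0$, which gives (T3).

The function $\mathcal Sf$ has mean $\mathbf Ef$, and
$$\operatorname{Var}\mathcal Sf\le\frac14\|g-h\|_2^2\le\frac1{4l}\sum_{a=1}^l\|f^a-f^0\|_2^2\le\operatorname{Var}f.$$
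This proves (T1).

For (T4), let $\phi$ be a test function and $\chi=S^*\phi$. Then $\mathbf E\chi=\mathbf E\phi$ and $\|\chi\|_p\le e^k\|\phi\|_{p'}$. Symmetrization and Khintchine's inequality give
$$\Big\|\frac1l\sum_a\chi(\eta^a)-\mathbf E\chi\Big\|_p\le2\sqrt{p/l}\,\|\chi\|_p\le e^{-2k}\|\phi\|_{p'}.$$
We also have
$$\mathbf E[\phi\,(Sh-\alpha)]=\mathbf E\Big[f^0\Big(\frac1l\sum_a\chi(\eta^a)-\mathbf E\chi\Big)\Big].$$
Duality now gives $\|Sh-\alpha\|_p\le e^{-2k}\|f^0\|_{p'}$. For $f\ge0$, Lemma 3.1 yields $\|(Sh-2\alpha)^+\|_2\le e^{-kp}\|f^0\|_2$. Therefore
$$\|(\mathcal Sf)^-\|_2\le\tfrac12\|(Sg)^-\|_2+\tfrac12\|(Sh-2\alpha)^+\|_2\le\tfrac12e^{-q}(\|g\|_2+\|f^0\|_2)\le e^{-q}\|f\|_2.\qquad∎$$

**Theorem 5.3.** *For every $0<\varepsilon<1$ there are constants $C_\varepsilon$ and $Q_\varepsilon$ with the following property. Let the $\xi_i$ be independent centered normal variables, and let $Q=\ln(2N/\delta)\ge Q_\varepsilon$. If*
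$$Q^2\le l\le\exp(Q^{1-\varepsilon})\qquad\text{and}\qquad t\ge C_\varepsilon\sqrt{Q/\ln l},$$
*then the mean of every feasible family for the group subproblem is $\delta$-implementable.*

**Proof.** Rescale $H$ so that the $\xi_i$ are standard. Put
$$d=\lceil1/\varepsilon\rceil,\quad J=\big\lfloor((\ln l)/24)^{1/d}\big\rfloor,\quad k=J^d,\quad q=20Q,\quad p=4^dq/k.$$
For large $Q$ we have $J\ge2$ and $k\ge2^{-d}(\ln l)/24$. Moreover,
$$Jk\le(\ln l)^{1+1/d}\le Q^{1-\varepsilon^2}\le q/4.$$

Apply Lemma 5.1 $d$ times, starting with (12). After $j$ applications the type is $(p,J^j,pJ^j/4^j)$. The next application requires $16J\le p/4^j$, which holds for $j<d$ because $4Jk\le q$. The final operator has type $(p,k,q)$ and gain at least
$$e^{-2}4^{-d}/\sqrt p=e^{-2}8^{-d}\sqrt{k/q}.$$

We have $e^{6k}\le l^{1/4}$. For large $Q$ we also have $4p\le Q^{3/2}\le l^{3/4}$. Lemma 5.2 therefore gives a transfer operator with accuracy $20Q$ and gain at least $c_\varepsilon\sqrt{(\ln l)/Q}$, for some $c_\varepsilon>0$. Since $l\le e^Q$, Lemma 3.2 completes the proof. ∎

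## 6. Summary

For stochastic linear programs with independent subgaussian right-hand side noise, the pairs subproblems were shown to capture the recourse problem up to a safety factor of order $\kappa\sqrt{\ln(N/\delta)}$. Under complete recourse, the same subproblems at two noise levels bound the value of the stochastic solution from both sides. For normal noise, the factor for groups of size $l$ was found to have order $\sqrt{\ln(N/\delta)/\ln l}$ in the range of Theorem 5.3. Its exact order for the other growing group sizes remains open.

The constants are large and have not been optimized. The bounds are expectations of subproblem values, and we have not bounded the number of samples needed to estimate them. With $T$ random periods a pairs subproblem has $2^T$ scenarios, although the safety factor depends on $T$ only through $N$ and, in Theorem 4.5(b), through $\lambda$.

## Appendix A

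Below, $c_0$ denotes positive absolute constants, and $\Phi$ is the standard normal distribution function. We use the fact that $1-\Phi(x)\le v\le\frac14$ implies $x\ge c_0\sqrt{\ln(1/v)}$.

**Example A.1.** *The safety factors have the right order.* Let $m\ge4$, let the $\xi_i$ be independent standard normal variables, and consider
$$\text{Min}\ \frac1m\sum_ix_i\qquad\text{s.t.}\quad x_i-y_i=\xi_i,\quad x,y\ge0,\tag{A.1}$$
where $x$ is chosen first. The group subproblem chooses $x_i=t\max(0,\eta_i^1,\dots,\eta_i^l)$. Hence $\mathrm{SGEV}_l(t)\le t\sqrt{2\ln(l+1)}$.

By log-concavity of $\Phi$, any decision of cost $v$ is feasible with probability at most $\Phi(v)^m$. For this to reach $1-\delta^2$, we need $1-\Phi(v)\le2\delta^2/m$. Thus no decision of cost at most $\mathrm{SGEV}_l(t)$ has this reliability unless
$$t\ge c_0\sqrt{\ln(2N/\delta)/\ln(l+1)}.$$
This matches Theorems 4.3 and 5.3.

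Now add one recourse variable $w\ge0$ of cost $d\ge2$, and change the equations to $x_i+w-y_i=\xi_i$. Recourse is complete, with $\mathrm{EV}=0$ and $\pi=0$, and we may take $L\le dm$. Since $d\ge2$, using $w$ cannot improve a pairs solution. So $\mathrm{SPEV}(t)=t\,\mathbf E\xi_1^+$ and $\lambda\le3dm$.

Let $M=\max_i\xi_i$, and let $a$ satisfy $\Phi(a)^m=1-1/d$. By symmetry and convexity,
$$\mathrm{RP}=\min_{v\ge0}\{v+d\,\mathbf E(M-v)^+\}\ge a\ge c_0\sqrt{\ln(dm)}.$$
Hence $\mathrm{RP}\le\mathrm{SPEV}(t)$ requires $t\ge c_0\sqrt{\ln(4N\lambda)}$, matching Theorem 4.5(b).

**Example A.2.** *One scenario is not enough.* The problem $\min_x\mathbf E|\xi-x|$ is a two-stage linear program with complete recourse and $\mathrm{RP}>0$. Every single-scenario problem has value zero, whatever the safety factor.

**Example A.3.** *Pairwise independence is not enough.* Let $D$ be an $m\times m$ Hadamard matrix, and let $\xi$ be uniform on its columns and their negatives. The components of $\xi$ are pairwise independent fair signs.

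Use (A.1) with right-hand side $D^{\mathsf T}\xi/m$, which is uniform on the signed unit vectors. Then $\mathrm{SPEV}(t)=t/(2m)$. Feasibility with probability $\frac34$ requires $x_i\ge1$ for at least half of the indices, at a cost of at least $\frac12$. The safety factor must therefore be at least $m$.

**Example A.4.** *Linearity is needed.* Let $\xi$ consist of $m$ independent fair signs. Choose a symmetric matrix $x$ of least trace, subject to the jointly convex constraint $x\succeq\xi\xi^{\mathsf T}$. The pairs solution is $t^2\eta\eta^{\mathsf T}$, and its mean is $t^2I$. This mean is infeasible for every $\xi$ unless $t\ge\sqrt m$. Theorem 4.3 therefore does not extend to semidefinite programs.
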